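\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}

\title{\Large\bf Exact Marginal Constraints beyond Brownian Filtrations:\\ A Counterexample and an Iterated Logarithm Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when the equation $dX_t=b(t,X_t)dt+dB_t$, $X_0=0$, can be solved on a filtration generated by an initial random variable and a process with independent increments. Let $\ell(t)\sim\sqrt{t^{-1}\log\log(1/t)}$ as $t\to0$. For every positive, continuous and integrable $\alpha$ with $\alpha/\ell\to\infty$, we construct a planar drift with $|b|\le\alpha$ for which the equation has a weak solution, unique in law, but no solution on any such filtration. The rate is sharp: if $|b|$ is at most a constant times $\ell$, then every weak solution can be realized in law from an initial random variable and countably many Brownian motions. We deduce that the relaxation of the marginal constraints in Nakano's duality for inverse stochastic control cannot in general be removed, even if the controller is given additional independent noise. This example is three-dimensional, constrains only state marginals, and has a time-dependent baseline cost that is convex in the control.
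\end{abstract}

\section{Introduction}\label{sec:1}

Inverse stochastic control looks for costs under which an observed behavior is optimal. Nakano \cite{nak:a} relates the smallest suboptimality gap of the observation to a control problem with \emph{relaxed} marginal constraints. For the classical Schr\"odinger bridge he removes the relaxation and recovers the duality of Mikami and Thieullen \cite{mik-thi}. We study how far this last step can be carried.

Let the horizon be $1$, and consider the $\R^d$-valued state and the cost
\begin{equation}\label{eq:1.1}
 X_t=\int_0^tu_s\,ds+B_t,\qquad J(u;f,g)=\E\left[\int_0^1f(t,X_t,u_t)\,dt+g(X_1)\right].
\end{equation}
Let $\mathcal U$ be the class of square-integrable controls adapted to $B$, and let $P^u$ be the flow of the laws of $(X_t,u_t)$. For an observed flow $\mu$, write $J(\mu;f,g)$ for the same cost computed from $\mu$. Fix a baseline $(f_0,g_0)$ and a compact, convex and symmetric class $\tilde{\mathcal D}$ of bounded continuous costs. Put $\mathcal D=(f_0,g_0)+\bigcup_{\lambda>0}\lambda\tilde{\mathcal D}$ and
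\begin{align*}
 \rho(P^u,\mu)&=\sup_{(f,g)\in\tilde{\mathcal D}}\{J(u;f,g)-J(\mu;f,g)\},\\
 V^*&=\inf_{(f,g)\in\mathcal D}\Big\{J(\mu;f,g)-\inf_{u\in\mathcal U}J(u;f,g)\Big\}.
\end{align*}
For these dynamics, Theorem 3.2 of \cite{nak:a} assumes the following.
\begin{enumerate}
\item[(H)] The function $f_0$ is continuous and bounded below, and $g_0$ is bounded and continuous. Some $u\in\mathcal U$ has $\rho(P^u,\mu)=0$ and finite baseline cost. For each $(f,g)\in\mathcal D$, the cost $J(\cdot;f,g)$ has a minimizer in $\mathcal U$.
\end{enumerate}
Its conclusion is
\begin{equation}\label{eq:1.2}
 V^*=J(\mu;f_0,g_0)-\lim_{\varepsilon\searrow0}\,\inf\{J(u;f_0,g_0):u\in\mathcal U,\ \rho(P^u,\mu)\le\varepsilon\}.
\end{equation}
One might expect to be able to set $\varepsilon=0$ when the cost is convex in the control, at least after giving the controller an initial lottery and some additional noise. Convexity leads to feedback controls, so the underlying question is on which filtrations one can solve
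\begin{equation}\label{eq:1.3}
 dX_t=b(t,X_t)\,dt+dB_t,\qquad X_0=0.
\end{equation}

Three lines of earlier work bear on this question. The first concerns strong solutions, that is, solutions adapted to $B$ itself. They exist for bounded Borel drifts (Veretennikov \cite{ver}). Hess-Childs and Rowan \cite{hes-row} and Luo and Zhao \cite{luo-zha} recently constructed drifts for which \eqref{eq:1.3} is unique in law and has no strong solution. The second concerns larger filtrations. Tsirelson's equation \cite{tsi:75} has no strong solution, and yet its filtration is generated by another Brownian motion (\'Emery and Schachermayer \cite{eme-sch:99}). Filtrations generated by no Brownian motion were found by Dubins, Feldman, Smorodinsky and Tsirelson \cite{dfst}, with a drift depending on the whole past, and by Tsirelson \cite{tsi:97}, for Walsh's process on a graph. The third is stochastic optimal transport in the weak formulation \cite{mik,nak:b}, where the filtration is chosen together with the control and the question does not arise.

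Our main result is a planar equation \eqref{eq:1.3} that is unique in law and has no solution on \emph{any} filtration generated by an initial random variable and a process with independent increments (Theorem \ref{thm:2.1}). To our knowledge this is the first such example with a Markov drift and nondegenerate additive noise. Put
\[
 \Lambda(t)=\log\log(e^e/t),\qquad \ell(t)=\sqrt{\Lambda(t)/t},\qquad 0<t\le1.
\]
The drift can be kept below any positive, continuous and integrable $\alpha$ with $\alpha/\ell\to\infty$ at zero. This cannot be improved. If $|b|\le K\ell$ for some constant $K$, however large, then every weak solution can be realized from an initial random variable and countably many Brownian motions (Theorem \ref{thm:3.1}). This covers the example of \cite{luo-zha}, whose drift is $O(t^{-1/2})$.

We then return to \eqref{eq:1.2}. Theorem \ref{thm:4.2} gives data in dimension three that satisfy (H), with constraints on the state only and a time-dependent baseline convex in the control, for which setting $\varepsilon=0$ produces an arbitrarily large error. The error persists on all the filtrations just described, and it persists when square integrability of the controls is dropped.

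Two ideas come from Vershik's theory of filtrations \cite{vershik}. The finite-field chain that we embed in the plane is a variant of an example of Tsirelson, presented and simplified by Ceillier and Leuridan \cite{cei-leu}. Testing a filtration by coupling two initially independent copies, and building a generating noise from successful couplings, follow \'Emery and Schachermayer \cite{eme-sch:01} and \'Emery \cite{eme}. What we add is the planar embedding, the threshold $\ell$, and the consequences for marginal constraints.

Section \ref{sec:2} constructs the drift. Section \ref{sec:3} proves that its size is optimal. Section \ref{sec:4} treats the control problem.

\section{Nonexistence}\label{sec:2}

We begin with terminology. A \emph{system} consists of a filtered probability space satisfying the usual conditions, an $\{\F_t\}$-Brownian motion $B$, and a progressively measurable $u$ with $\int_0^1|u_t|dt<\infty$ a.s. Its state $X$ is given by \eqref{eq:1.1}. It is a \emph{solution} of \eqref{eq:1.3} if $u_t=b(t,X_t)$.

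We call $\{\F_t\}$ a \emph{noise filtration} if it is the usual augmentation of $\sigma(\xi,N_s:s\le t)$, where $N$ is a right-continuous $\R^{\mathbb N}$-valued process with independent increments, $N_0=0$, and $\xi$ is a random variable independent of $N$. We call it \emph{Brownian} if the coordinates of $N$ are independent standard Brownian motions. We do not require $B$ to be a component of $N$. By right continuity,
\begin{equation}\label{eq:2.1}
 \sigma(\xi,\,N_t-N_s:t\ge s)\ \text{ increases to }\ \sigma(\xi,N)\ \text{ as }s\searrow0.
\end{equation}
As in Blumenthal's law, it follows that $\F_0=\sigma(\xi)$ up to null sets.

Put $h(t)=t\ell(t)$. Then $\ell$ is decreasing, $h(t)\ge\sqrt t$, and $\ell/4\le h'\le\ell/2$. We write $\|\pi-\pi'\|=\sup_E|\pi(E)-\pi'(E)|$.

All our drifts are Borel, bounded on $[s,1]\times\R^d$ for each $s>0$, and dominated by an integrable function of time. From a positive starting time the equation therefore has a pathwise unique strong solution \cite{ver}. This solution is strong Markov, its law depends weakly continuously on the starting point, and its transition kernel $Q_{s,t}(x,\cdot)$ has a density \cite{str-var}. If we switch the drift off before time $s$ and let $s\to0$, the laws are tight, and by the weak continuity every limit point solves \eqref{eq:1.3}. Thus a weak solution always exists.

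Suppose that a system has $u_t=b(t,X_t)+v_t$. By Girsanov's theorem, the conditional law of $X_t$ given $\F_s$ has relative entropy at most $\frac12\E[\int_s^t|v_r|^2dr\,|\,\F_s]$ with respect to $Q_{s,t}(X_s,\cdot)$. The entropy inequality, applied to an indicator function, gives
\begin{equation}\label{eq:2.2}
 \PP(X_t\in E\,|\,\F_s)\le2Q_{s,t}(X_s,E)+\frac12\E\Big[\int_s^t|v_r|^2dr\,\Big|\,\F_s\Big],\qquad 0<s<t,
\end{equation}
for Borel sets $E$.

In this section $d=2$, and we fix a function $\alpha$ as follows.
\begin{enumerate}
\item[(C)] The function $\alpha:(0,1]\to(0,\infty)$ is continuous and integrable, and $\alpha(t)/\ell(t)\to\infty$ as $t\to0$.
\end{enumerate}

\begin{thm}\label{thm:2.1}
Suppose that $(C)$ holds. There is a Borel drift $b$ on $(0,1]\times\R^2$ with $|b(t,x)|\le\alpha(t)$ such that:
\begin{enumerate}
\item[\rm(a)] equation \eqref{eq:1.3} has a weak solution, and it is unique in law;
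\item[\rm(b)] every system on a noise filtration satisfies
\[
 \E\int_0^1|u_t-b(t,X_t)|^2dt=\infty.
\]
\end{enumerate}
In particular, \eqref{eq:1.3} has no solution on a noise filtration.
\end{thm}

By a \emph{network} we mean a family of nonempty finite sets $\Gamma_t\subset\R^2$ that is traced, on each compact interval of positive times, by finitely many Lipschitz curves of speed at most $\alpha/2$. The curves may coincide at some times. The drift of the network is
\begin{equation}\label{eq:2.3}
 b(t,x)=-\alpha(t)\nabla_xD(t,x),\qquad D(t,x)=\operatorname{dist}(x,\Gamma_t),
\end{equation}
with $b=0$ where the gradient does not exist. The first lemma says that the state stays near the network.

\begin{lem}\label{lem:2.2}
Let $b$ be the drift of a network, and let $dX_t=(b(t,X_t)+v_t)dt+dB_t$ on some time interval, with $\int|v_t|^2dt<\infty$ a.s. Put $D_t=D(t,X_t)$. For positive times $s<t$ in this interval,
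\begin{equation}\label{eq:2.4}
 D_t\le D_s+\Theta_th(t)+\int_s^t|v_r|\,dr.
\end{equation}
Here $\Theta$ is a nondecreasing process whose law depends only on $\alpha$, and $\Theta_t\to0$ a.s.\ as $t\to0$.
\end{lem}

\begin{proof}
By Girsanov's theorem, $X_t$ has a density after the starting time. Hence $\beta=\int\nabla_xD(t,X_t)\cdot dB_t$ is a real Brownian motion. If the starting time is positive, we extend $\beta$ back to time zero by independent increments. Apply Tanaka's formula to the minimum of the distances from $X$ to the curves. The local times have a negative sign, so
\[
 dD_t\le\Big(\frac1{2D_t}-\frac{\alpha(t)}2+|v_t|\Big)dt+d\beta_t\quad\text{while }D_t>0.
\]
Consider the last time in $[s,t]$ at which $D\le2/\alpha$, or the time $s$ if there is none. Integrating from that time, we get
\[
 D_t\le D_s+\sup_{(0,t]}\frac2\alpha+\Xi_t+\int_s^t|v_r|dr,\qquad
 \Xi_t:=\sup_{r\le t}\Big(\beta_t-\beta_r-\frac14\int_r^t\alpha\Big).
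\]
By (C), $\sup_{(0,t]}2/\alpha=o(h(t))$. It suffices to prove that $\Xi_t=o(h(t))$ a.s., for then we may take $\Theta_t=\sup_{r\le t}(\sup_{(0,r]}2/\alpha+\Xi_r)/h(r)$.

Fix $\kappa>0$ and an integer $m\ge16/\kappa^2$. Divide $[0,2^{-k}]$ into $m$ equal intervals. The probability that $\beta$ oscillates by more than $\kappa h(2^{-k})$ on one of them is at most
\[
 2m\exp\big(-\kappa^2m\Lambda(2^{-k})/8\big)\le2m(e+k\log2)^{-2}.
\]
By the Borel--Cantelli lemma, almost surely, for all large $k$ and all $r\le t\le2^{-k}$,
\[
 \beta_t-\beta_r\le2\kappa h(2^{-k})+\kappa m\,\ell(2^{-k})(t-r).
\]
By (C), the last term is at most $\frac14\int_r^t\alpha$ when $k$ is large. Hence $\limsup_{t\to0}\Xi_t/h(t)\le4\kappa$, and $\kappa$ is arbitrary.
\end{proof}

\subsection*{The network}

Let $\mathbb K_n$ be the field with $q_n=2^n$ elements, and put $A_n=\mathbb K_{n+1}^2$ for $n\ge1$. For $n\ge2$ we have $|A_n|\le q_n^3$. So we can assign to the elements $y\in A_n$ distinct polynomials $\pi_y$ over $\mathbb K_n$, of degree at most three and with zero constant term. Define
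\[
 \phi_n(y,i,j)=(j,\pi_y(j)+i)\in A_{n-1},\qquad y\in A_n,\quad i,j\in\mathbb K_n.
\]
For each $y$, the map $(i,j)\mapsto\phi_n(y,i,j)$ is a bijection onto $A_{n-1}$. At stage $n$, a particle with label $y$ will draw $i$, then draw $j$, and then take the label $\phi_n(y,i,j)$.

Identify $\R^2$ with $\mathbb C$. Choose inductively sites $z_n(y)$, $y\in A_n$, at distance at least $30q_n^2$ from one another and from the sites of level $n-1$. Let $\zeta_n$ be a bijection from $\mathbb K_n$ onto the $q_n$-th roots of unity, and let $\psi(r)=\min(r^+,1)$. For $n\ge2$ and $1\le\theta\le5$, put
\[
 z_n(y,i,j;\theta)=z_n(y)+5q_n^2\,\psi(\theta-2)\,\zeta_n(i)+5q_n\,\psi(\theta-4)\,\zeta_n(j).
\]
Thus each site rests, splits into a regular polygon, rests again, and splits again. Distinct roots of unity are at distance at least $4/q_n$. Consequently two of these points are at distance at least $20$ if they have different $y$, or if they have different $(y,i)$ and $\theta\ge3$, or if they have different $(y,i,j)$ and $\theta=5$.

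For $5\le\theta\le6$, move the points one at a time to their targets $z_{n-1}(\phi_n(y,i,j))$. Each follows a polygonal path that avoids the closed discs of radius $5$ around all other starting points and all other targets. These discs are pairwise disjoint, so the path exists. Points with different targets then remain at distance at least $5$.

Now take positive times with $6t_2\le1$ and $11t_{n+1}\le t_n$. For $n\ge2$, define
\begin{align*}
 w(t)&=h(t_n),&\Gamma_t&=\{w(t)z_n(y,i,j;t/t_n)\}_{y,i,j}&&\text{on }[t_n,6t_n],\\
 w(t)&=h(\min\{t,2t-11t_{n+1}\}),&\Gamma_t&=\{w(t)z_n(y)\}_y&&\text{on }[6t_{n+1},t_n].
\end{align*}
The definitions agree at the endpoints. Keep $\Gamma_t$ constant after $6t_2$. We have $w(t)\ge h(t/6)\ge h(t)/3$ and $\ell(t/6)\le6\ell(t)$. So there is a constant $L_n$, independent of the choice of times, such that on $[6t_{n+1},6t_n]$ the points of $\Gamma_t$ have speed at most $L_n\ell(t)$ and modulus at most $L_nh(t_n)$. We choose $t_2,t_3,\dots$ successively, so small that
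\[
 \alpha\ge2L_n\ell\ \text{ on }(0,6t_n],\qquad L_nh(t_n)\le1/n,
\]
and so small that the next lemma applies. Then $\Gamma$ is a network that shrinks to the origin as $t\to0$. Let $b$ be its drift.

\begin{lem}\label{lem:2.3}
Fix $n\ge2$. If $t_n$ is small enough, the following holds for $s\in\{t_n,3t_n\}$ and $c\in\Gamma_s$. There is a probability measure $\eta_c$ that gives mass $1/q_n$ to the closed disc of radius $h(t_n)$ around each of the $q_n$ descendants of $c$ in $\Gamma_{s+2t_n}$, and
\[
 \|Q_{s,s+2t_n}(x,\cdot)-\eta_c\|\le1/q_n\qquad\text{whenever }|x-c|\le h(t_n).
\]
\end{lem}

\begin{proof}
All limits are taken as $t_n\to0$ with $n$ fixed, and are uniform in $x$. Translate $c$ to the origin. Let $\bar X^x$ start from $x$ at time $s$ and follow the drift of the smaller network formed by $c$ and its descendants. By Lemma \ref{lem:2.2}, with probability $1-o(1)$ it stays within $2h(t_n)$ of that network until time $s+2t_n$, and within $h(t_n)$ if $x=0$. The rest of $\Gamma$ is at distance at least $20h(t_n)$ from the smaller network, so the two drifts agree along such a path. We may therefore work with $\bar X^x$.

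The final law of $\bar X^0$ is invariant under rotation by $2\pi/q_n$. Let $\eta_c$ be this law conditioned on the union of the discs. It remains to show that the laws of $\bar X^x$ and $\bar X^0$ at time $s+t_n$ are at distance $o(1)$.

On $[s,s+t_n]$ the drift is $-\alpha(t)x/|x|$. Let $a$ be the minimum of $\alpha$ there, so that $a/\ell(t_n)\to\infty$. Let $\sigma$ be the first time at which $|\bar X^x|\le1/a$, capped at $s+t_n/2$. Before $\sigma$, the drift of $|\bar X^x|$ is at most $-a/2$. It\^o's formula gives
\[
 \E(\sigma-s)\le2h(t_n)/a=o(t_n),\qquad \E|\bar X^0_\sigma|^2\le2\E(\sigma-s)=o(t_n).
\]
Thus $|\bar X^x_\sigma-\bar X^0_\sigma|/\sqrt{t_n}\to0$ in probability. For a drift that is minus the gradient of a convex Lipschitz function of $x$, the transition laws from $x'$ and $x''$ over a time $\tau$ are at distance at most $|x'-x''|/\sqrt\tau$. Indeed, for a smooth function the distance under reflection coupling \cite{lin-rog} is dominated by $|x'-x''|$ plus twice a Brownian motion, and the general case follows by mollification and Girsanov's theorem. Applying this bound at time $\sigma$ finishes the proof.
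\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2.1}]
Step (i). Consider a system for which $v_t=u_t-b(t,X_t)$ satisfies $\E\int_0^1|v_t|^2dt<\infty$. We read labels from the point of $\Gamma_t$ nearest to $X_t$. Let $Y_n$ be the label $y$ read at time $t_n$, let $S_n$ be the label $i$ read at time $3t_n$, and let $T_n$ be the label $j$ read at time $5t_n$. Put
\[
 G_n=\{D_t\le w(t)\text{ for all }0<t\le t_n\}.
\]
Letting $s\to0$ in \eqref{eq:2.4} shows that $D_t=o(h(t))$ a.s. Hence $\PP(G_n)\to1$. On $G_n$, the continuous path $X$ cannot pass between parts of the network that are $5w(t)$ apart. Therefore
\begin{equation}\label{eq:2.5}
 Y_{m-1}=(T_m,\ \pi_{Y_m}(T_m)+S_m)\quad\text{on }G_n,\text{ for all }m>n.
\end{equation}

Step (ii). We prove (a). Existence was noted above. Let $X$ be any solution. By two applications of Lemma \ref{lem:2.3}, the law of $(Y_{n+1},S_{n+1},T_{n+1})$ is within $2/q_{n+1}+2\PP(G_n^c)$ of the product of the law of $Y_{n+1}$ and the uniform law on $\mathbb K_{n+1}^2$. Since $\phi_{n+1}(y,\cdot,\cdot)$ is a bijection, \eqref{eq:2.5} shows that the law of $Y_n$ is within $o(1)$ of uniform. A third application of the lemma shows that the law of $X_{3t_n}$ is within $o(1)$ of $|A_n|^{-1}\sum_{c\in\Gamma_{t_n}}\eta_c$. This measure does not depend on the solution. So the laws of any two solutions on $[3t_n,1]$ are at distance $o(1)$, and (a) follows.

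Step (iii). We prove (b) by contradiction. Suppose that the system of Step (i) is defined on the noise filtration of $(\xi,N)$. Fix $n$ so large that
\begin{equation}\label{eq:2.6}
 2\PP(G_n^c)+8\cdot2^{-n}+\frac12\E\int_0^{t_n}|v_t|^2dt\le\frac12.
\end{equation}
Let $k>n$ and $s=t_{k-1}$. Let $\tilde N$ be a copy of $N$ independent of $(\xi,N)$, and put
\[
 N'_t=\tilde N_{t\wedge s}+N_{t\vee s}-N_s.
\]
Then $(\xi,N')$ has the law of $(\xi,N)$. We mark with a prime the objects obtained by substituting $N'$ for $N$. By \eqref{eq:2.1}, $Y_n$ agrees with probability tending to one with a function of $\xi$ and the increments of $N$ after $s$. These are unchanged by the substitution, so
\begin{equation}\label{eq:2.7}
 \PP(Y_n=Y'_n)\to1\quad\text{as }k\to\infty.
\end{equation}

Let $\{\mathcal H_t\}$ be the usual augmentation of $\F_t\vee\sigma(\tilde N)$. Then $B$ is an $\{\mathcal H_t\}$-Brownian motion, and $X'$ is adapted to this filtration. For $n<m<k$, let $R_m\subset\mathbb K_m$ be empty if $Y_m=Y'_m$, and otherwise let it be the set of roots of the nonconstant polynomial
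\[
 \pi_{Y_m}+S_m-\pi_{Y'_m}-S'_m.
\]
Let $R_k=\{T'_k\}$. Since $5t_k<s$, this last set is determined by $(\xi,\tilde N)$. Thus every $R_m$ is $\mathcal H_{3t_m}$-measurable and has at most three elements. By Lemma \ref{lem:2.3} and \eqref{eq:2.2},
\begin{equation}\label{eq:2.8}
 \PP\big(D_{3t_m}\le h(t_m),\ T_m\in R_m\big)\le\frac8{q_m}+\frac12\E\int_{3t_m}^{5t_m}|v_t|^2dt.
\end{equation}

Suppose that $G_n\cap G'_n\cap\{Y_n=Y'_n\}$ occurs. Let $m$ be the least index in $(n,k)$ with $Y_m\ne Y'_m$, or let $m=k$ if there is none. Then $Y_{m-1}=Y'_{m-1}$, and \eqref{eq:2.5} gives $T_m=T'_m\in R_m$. Summing \eqref{eq:2.8} over $m$ and using \eqref{eq:2.6}, we find that $\PP(Y_n=Y'_n)\le1/2$ for every $k$. This contradicts \eqref{eq:2.7}.
\end{proof}

\section{Existence}\label{sec:3}

We now show that the rate in (C) is optimal. In this section $d\ge1$ is arbitrary.

\begin{thm}\label{thm:3.1}
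Suppose that $b$ is Borel and $|b(t,x)|\le K\ell(t)$ for some constant $K$. Then for every weak solution of \eqref{eq:1.3} there is a solution on a Brownian filtration with the same law.
\end{thm}

We need a form of reflection coupling \cite{lin-rog} that is a function of the given noise even when the drift is only Borel. Let $\mathcal N$ denote a standard normal variable.

\begin{lem}\label{lem:3.2}
Let $a>0$ and $|b|\le a$ on $[s,s+2\tau]\times\R^d$. Let $X$ solve the equation on this interval with Brownian motion $B$, and let $X'_s$ be $\F_s$-measurable. There is a solution $X'$ starting from $X'_s$, which is an adapted function of $X_s$, $X'_s$ and the increments of $B$, such that
\[
 \PP(X'_{s+2\tau}=X_{s+2\tau}\,|\,\F_s)\ge p(|X_s-X'_s|),\qquad p(r):=\tfrac12\PP\big(2\sqrt\tau\,\mathcal N\ge r+2a\tau\big).
\]
The joint law of the pair does not depend on which of its two members is the given solution.
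\end{lem}

\begin{proof}
Put $Z=X-X'$. An \emph{attempt} with duration $\tau'$ and target $r'$ runs as follows. Divide time into steps of length $r'/(2a)$. On each step, drive $X'$ by $(I-2ee^{\mathsf T})dB$, where $e$ is the direction of $Z$ at the start of the step. Stop with success when $|Z|\le r'$, and with failure when time $\tau'$ has passed. Since $e$ is constant on each step, strong solvability defines $X'$.

Let $\beta=\int e\cdot dB$. On a step starting at $\sigma$, the vector $Z_t$ differs from $(|Z_\sigma|+2\beta_t-2\beta_\sigma)e$ by at most $2a(t-\sigma)\le r'$. So the scalar factor stays positive until success. If the attempt starts from distance at most $r$, and $t$ and $\beta$ are measured from its start, it follows that until success
\[
 0<|Z_t|\le r+2\beta_t+2at.
\]

Choose $r_i\searrow0$ with $\sum r_i\le\tau$ and $(1+2a)\sum\sqrt{r_i}\le1/2$. First make an attempt with duration $\tau$ and target $r_1$. It succeeds with probability at least $2p(|Z_s|)$. After reaching $r_i$, make an attempt with duration $r_i$ and target $r_{i+1}$. By the reflection principle, it fails with conditional probability at most $(1+2a)\sqrt{r_i}$. If all attempts succeed, the paths meet by time $s+2\tau$. After a meeting or a failure, drive $X'$ by $B$. Paths that have met stay together by pathwise uniqueness. Finally, each reflection is its own inverse and is unchanged when $Z$ changes sign, which proves the last assertion.
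\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3.1}]
Step (i). Put $R=4K+2\sqrt d$ and $\theta=(2+2K)^{-2}$. Choose $m$ so that among any $m$ points in the ball of radius $R$, two are within distance $\theta$. We claim that for every $t>0$ there is $r\in(0,t)$ with the following property. Start $m$ particles independently at time $r$, each from the time-$r$ marginal of some solution of \eqref{eq:1.3}. Then they can be coupled as solutions so that two of them coincide at time $t$ with probability at least $1/2$.

Every solution satisfies $|X_s|\le|B_s|+4Kh(s)$. Hence
\begin{equation}\label{eq:3.1}
 \PP\big(|X_{2^{-k}}|>Rh(2^{-k})\big)\le2d(e+k\log2)^{-2}.
\end{equation}
Take $k_0<k_1$ with $2^{1-k_0}\le t$, and put $r=2^{-k_1}$. Drive the particles by independent Brownian motions, with one exception. At each time $2^{-k}$ with $k_0\le k\le k_1$, if no pair has yet merged and some pair is within $\theta h(2^{-k})$, apply Lemma \ref{lem:3.2} to the first such pair, with $\tau=\theta2^{-k}$ and $a=K\ell(2^{-k})$. A pair that has merged stays together. The conditional probability of merging in this application is at least
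\[
 \tfrac12\PP\Big(\mathcal N\ge\tfrac12\sqrt{\Lambda(2^{-k})}\Big)\ge ck^{-1/2},
\]
where $c>0$ is an absolute constant. Each particle is a solution, so it obeys \eqref{eq:3.1}. By the choice of $m$, the probability that no pair merges is at most
\[
 2dm\sum_{k\ge k_0}(e+k\log2)^{-2}+\prod_{k=k_0}^{k_1}(1-ck^{-1/2}).
\]
Taking first $k_0$ and then $k_1$ large proves the claim.

Step (ii). Let $X$ be the given solution, and put $\mathcal T=\bigcap_{t>0}\sigma(X_s:s\le t)$. Conditioning on an event $E\in\mathcal T$ of positive probability gives another solution. By the Markov property and martingale convergence,
\[
 \PP(E\,|\,X_t)=\PP(E\,|\,X_s,\ s\ge t)\to1_E\quad\text{in }L^1\text{ as }t\to0.
\]
So the time-$t$ marginals conditioned on two disjoint such events are at distance tending to $1$. By Step (i), $\mathcal T$ cannot contain $m$ disjoint events of positive probability. The given law is therefore a finite mixture of laws of solutions for which $\mathcal T$ is trivial. The mixing index can be included in $\xi$, so we assume from now on that $\mathcal T$ is trivial.

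Let $\nu_t$ be the law of $X_t$, and put $\delta_{s,r}(x)=\|Q_{s,r}(x,\cdot)-\nu_r\|$. Then
\begin{equation}\label{eq:3.2}
 \E\,\delta_{s,r}(X_s)\to0\quad\text{as }s\to0.
\end{equation}
Indeed, along any sequence $s\searrow0$ and for almost every $y$, the density of $Q_{s,r}(X_s,\cdot)$ at $y$ is a reversed martingale. It converges in $L^1$ to its mean, which is the density of $\nu_r$ at $y$. Dominated convergence in $y$ gives \eqref{eq:3.2}.

Step (iii). We now work on a space carrying countably many independent uniform variables, known at time zero, and countably many independent Brownian motions. Each construction below uses finitely many of these that have not been used before.

Fix $t,\varepsilon>0$. Take $r$ from Step (i), with all particles started from $\nu_r$. Some fixed pair of indices merges with probability at least $m^{-2}$. By \eqref{eq:3.2}, choose $s<r$ with $2\int\delta_{s,r}\,d\nu_s\le\varepsilon$.

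Suppose that we have built a solution $X$ on $[s,1]$ with marginals $\nu$, and an $\F_s$-measurable $X'_s\sim\nu_s$. Their joint law at time $s$ is arbitrary. If $X'_s=X_s$, let $X'$ follow $X$. Otherwise run $X'$ with a new Brownian motion until time $r$. Then use the coupling of Step (i), with $(X,X')$ as the fixed pair and $m-2$ new particles. By the last assertion of Lemma \ref{lem:3.2}, we may let $X$ be the given solution whenever it takes part in a pair coupling. Thus $X$ is not altered. On $\{X_s\ne X'_s\}$, the conditional law of $(X_r,X'_r)$ given $\F_s$ is within $\delta_{s,r}(X_s)+\delta_{s,r}(X'_s)$ of $\nu_r\otimes\nu_r$. Hence
\[
 \PP(X_t\ne X'_t)\le(1-m^{-2})\PP(X_s\ne X'_s)+\varepsilon.
\]
Concatenating finitely many such intervals, and using the same driving noise after the last one, gives the following. For all $t,\varepsilon>0$ there is $s<t$, which may be taken as small as we like, such that any $X'_s$ as above extends to a solution that equals $X$ on $[t,1]$ with probability at least $1-\varepsilon$.

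Step (iv). Let $s_0=1$. Choose $s_k\le s_{k-1}/2$ from Step (iii), with $t=s_{k-1}$ and $\varepsilon=2^{-k}$. Start a solution $X^1$ at time $s_1$ from $\nu_{s_1}$. Given $X^k$, start $X^{k+1}$ at time $s_{k+1}$ from $\nu_{s_{k+1}}$, run it with a new Brownian motion until $s_k$, and then couple it to $X^k$. By the Borel--Cantelli lemma, the sequence $X^k$ is a.s.\ eventually constant on each $[s,1]$ with $s>0$.

The limit $X$ is adapted and has the given law on each such interval, so $X_{0+}=0$. For $0<s<t$, the variable $X_t-X_s-\int_s^tb(r,X_r)dr$ is an almost sure limit of Brownian increments independent of $\F_s$. Thus $X-\int_0^\cdot b(r,X_r)dr$ is an $\{\F_t\}$-Brownian motion, as required.
\end{proof}

\section{Consequences for generalized Schr\"odinger problems}\label{sec:4}

The two theorems can be restated for flows of state marginals. The reason is that the drift \eqref{eq:2.3} is a gradient whose length does not depend on $x$, so the marginals of the solution determine it among controls of that size.

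\begin{cor}\label{cor:4.1}
\begin{enumerate}
\item[\rm(a)] Suppose that a system in $\R^d$ satisfies $|u_t|\le K\ell(t)$. Then some system on a Brownian filtration has the same state marginals and satisfies the same bound. Its cost is no larger for all Borel $f,g$ that are bounded below, with $f$ convex in the control.
\item[\rm(b)] Suppose that $(C)$ holds, and let $\nu_t$ be the marginals of the solution in Theorem \ref{thm:2.1}. Every system on a noise filtration with $X_t\sim\nu_t$ for all $t$ satisfies
\[
 \E\int_0^1(|u_t|^2-\alpha(t)^2)^+dt=\infty.
\]
If $p>1$ and $\alpha\in L^p$, then the minimum of $\E\int_0^1|u_t|^pdt$ over all systems with these marginals is $\int_0^1\alpha^pdt$, and it is not attained on any noise filtration.
\end{enumerate}
\end{cor}

\begin{proof}
If $\E\int_0^1|u_t|dt<\infty$, then \eqref{eq:1.3} with the drift $\E[u_t\,|\,X_t=x]$ has a weak solution with the same marginals as $X$ \cite[Corollary 3.7]{bru-shr}. Part (a) follows from this fact, Jensen's inequality and Theorem \ref{thm:3.1}.

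For (b), consider a system with marginals $\nu_t$ and $\E\int_0^1|u_t|dt<\infty$. Finiteness of either cost in the statement implies this integrability. Compare It\^o's formula for this system and for the solution. For almost every $t$ we get
\[
 \E[(u_t-b(t,X_t))\cdot\nabla\varphi(X_t)]=0,\qquad\varphi\in C_c^\infty(\R^2).
\]
Since $\nu_t$ has a density, cutoff and mollification extend this to Lipschitz $\varphi$. Taking $\varphi=D(t,\cdot)$ gives $\E[u_t\cdot b(t,X_t)]=\alpha(t)^2$. Therefore
\[
 \E|u_t-b(t,X_t)|^2=\E|u_t|^2-\alpha(t)^2\le\E(|u_t|^2-\alpha(t)^2)^+.
\]
We also have $\E|u_t|^p\ge(\E|u_t|)^p\ge\alpha(t)^p$, with equality throughout only if $u_t=b(t,X_t)$ a.s. Both assertions now follow from Theorem \ref{thm:2.1}.
\end{proof}

Hypothesis (H) also requires an exactly feasible control in $\mathcal U$. We supply one through a third coordinate, which offers the controller a costly way to avoid the network.

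\begin{thm}\label{thm:4.2}
Let $d=3$ and $1<p<2$. There are a constant $C$, a baseline $f_0(t,u)$ convex in $u$ with $|u|^p\le f_0\le|u|^p+|u|^2$, a compact, convex and symmetric class $\tilde{\mathcal D}$ of bounded continuous costs that do not depend on the control, and a flow $\mu$ with the following property. For every $M>0$ there is $g_0$ such that $(H)$ holds and:
\begin{enumerate}
\item[\rm(a)] $\displaystyle\lim_{\varepsilon\searrow0}\inf\{J(u;f_0,g_0):u\in\mathcal U,\ \rho(P^u,\mu)\le\varepsilon\}\le C$;
\item[\rm(b)] some system has $\rho(P^u,\mu)=0$ and $J(u;f_0,g_0)\le C$;
\item[\rm(c)] every system on a noise filtration with $\rho(P^u,\mu)=0$ has $J(u;f_0,g_0)\ge M$.
\end{enumerate}
\end{thm}

\begin{proof}
Step (i). Fix $\gamma\in(1-1/p,1/2)$ and put $\alpha(t)=t^{\gamma-1}$. Then (C) holds and $\alpha\in L^p$. Let $b$ and $\nu_t$ be as in Corollary \ref{cor:4.1}(b). Write $x=(\bar x,x^3)\in\R^2\times\R$, and likewise for other vectors. Define
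\[
 f_0(t,u)=|u|^p+(|\bar u|^2-\alpha(t)^2)^+,\qquad g_0(x)=M\min\{1,(2-x^3)^+\}.
\]
With the convention $\alpha(0)=\infty$, the function $f_0$ is continuous on $[0,1]\times\R^3$.

Let $(j_k,\varphi_k)_{k\ge1}$ enumerate all pairs formed by a nonnegative integer and a member of a countable measure-determining family of $1$-Lipschitz functions on $\R^2$ bounded by $1$. Put
\begin{align*}
 F_0(t,x)&=\big(\min\{x^3-t^\gamma,\ 2t^\gamma-x^3\}\big)^+,\\
 F_k(t,x)&=t^{j_k}\min\{(x^3-t^\gamma)^+,t^\gamma\}\Big(\varphi_k(\bar x)-\int\varphi_k\,d\nu_t\Big),\qquad k\ge1.
\end{align*}
These functions are continuous, bounded by $2$, and $3$-Lipschitz in $x$. Hence
\[
 \tilde{\mathcal D}=\Big\{\Big(\sum_{k\ge0}2^{-k}a_kF_k,\ 0\Big):|a_k|\le1\Big\}
\]
is convex, symmetric, and compact in the uniform norm.

Step (ii). We choose $\mu$ and verify (H). Let $\tau=\inf\{t>0:B^3_t\ge t^\gamma/2\}\wedge1$. A union bound over dyadic intervals gives $\PP(\tau\le2^{-k})\le\sum_{j\ge k}\exp(-c2^{j(1-2\gamma)})$ for $k\ge1$, with some $c>0$. So $\E\log(1/\tau)<\infty$. After $\tau$, let $\tilde R$ be the three-dimensional Bessel process driven by $-B^3$ and started from $\tau^\gamma/2$. Put $u^\circ_t=(0,0,-1_{\{t>\tau\}}/\tilde R_t)$. Its state satisfies $X^3_t\le t^\gamma$ for all $t$, so every $F_k$ vanishes along it. It\^o's formula for $\log\tilde R$ gives
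\[
 \E\int_0^1|u^\circ_t|^2dt\le C'\big(1+\E\log(1/\tau)\big)<\infty.
\]
Take $\mu=P^{u^\circ}$. Then $u^\circ\in\mathcal U$ is feasible and has finite cost. For any system,
\begin{equation}\label{eq:4.1}
 \rho(P^u,\mu)=\sum_{k\ge0}2^{-k}\Big|\E\int_0^1F_k(t,X_t)\,dt\Big|.
\end{equation}

Next let $(f,g)\in\mathcal D$. Both $f-f_0$ and $g$ are Lipschitz in the state. Replacing $u$ by $u1_{\{|u|\le L\}}$ moves the state by at most $\int_0^1|u|1_{\{|u|>L\}}dt$ and reduces the integral of $f_0$ by at least $\int_0^1|u|^p1_{\{|u|>L\}}dt$. For large $L$ it therefore suffices to consider controls bounded by $L$. Among all systems with this bound there is a minimizer, by tightness and lower semicontinuity of the convex cost. By \cite[Corollary 3.7]{bru-shr} and Jensen's inequality, it can be taken to be a bounded feedback. By \cite{ver}, this feedback defines a control in $\mathcal U$. Thus (H) holds.

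Step (iii). Let $R$ be the three-dimensional Bessel process driven by $B^3$ and started from zero. The control $\hat u_t=2\gamma t^{\gamma-1}+1/R_t$ in the third coordinate gives $X^3_t=2t^\gamma+R_t$. Since $\E R_t^{-p}$ is a finite multiple of $t^{-p/2}$,
\[
 C:=\E\int_0^1(\alpha(t)+\hat u_t)^pdt<\infty.
\]
Let $\bar X$ be an independent solution of \eqref{eq:1.3} with the drift $b$. For the resulting system, \eqref{eq:4.1} vanishes, $g_0(X_1)=0$, and $|\bar u|\le\alpha$. This proves (b).

For (a), use the feedback $1_{\{t>1/n\}}b$ in the first two coordinates and $\min(\hat u,n)$ in the third. These controls are bounded and adapted to $B$, and their running costs are at most $C$. By tightness and Theorem \ref{thm:2.1}(a), their states converge in law to the state just constructed. Hence both \eqref{eq:4.1} and the expected terminal cost tend to zero.

Step (iv). Consider a system on a noise filtration with $\rho(P^u,\mu)=0$ and finite cost. Since $F_0\ge0$ is continuous, $X^3_t$ a.s.\ never belongs to $(t^\gamma,2t^\gamma)$. By continuity, either $X^3_t\le t^\gamma$ for all $t$, or the event
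\[
 E=\{X^3_t\ge2t^\gamma\text{ for all }t\}
\]
occurs. The alternative is decided at arbitrarily small times, so $E\in\F_0=\sigma(\xi)$ up to a null set.

Suppose that $\PP(E)>0$. Under $\PP(\cdot\,|\,E)$, the filtration is still a noise filtration, $B$ is still a Brownian motion, and the cost is still finite. The constraints with $k\ge1$ read
\[
 \int_0^1t^{j_k+\gamma}\Big(\E[\varphi_k(\bar X_t)\,|\,E]-\int\varphi_k\,d\nu_t\Big)dt=0.
\]
By the Weierstrass theorem and continuity in $t$, they force $\bar X_t\sim\nu_t$ for all $t$ under the conditioned measure. Corollary \ref{cor:4.1}(b) then makes the cost infinite, a contradiction. Hence $X^3_1\le1$ a.s., and the terminal cost alone equals $M$. This proves (c).
\end{proof}

\begin{rem}
The inequality $\ge$ in \eqref{eq:1.2} follows directly from the definition of $\rho$, so part (a) gives $V^*\ge J(\mu;f_0,g_0)-C$. Enlarging the class of controls can only increase $V^*$. By part (c), the version of \eqref{eq:1.2} with $\varepsilon=0$ therefore fails by at least $M-C$ for every class of controls that contains $\mathcal U$ and is adapted to a noise filtration. Part (b) shows that the obstruction comes from the filtration, since the same constraints can be met at cost at most $C$ without that restriction.
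\end{rem}

\section*{Conclusion}

For equation \eqref{eq:1.3}, the rate $\ell$ separates two behaviors. Under a bound $|b|\le K\ell$, every weak solution can be generated from an initial random variable and Brownian noise (Theorem \ref{thm:3.1}). Under any bound $\alpha$ satisfying (C), there is a planar drift whose unique weak solution cannot be generated on any noise filtration (Theorem \ref{thm:2.1}). As a consequence, the limit in \eqref{eq:1.2} cannot in general be replaced by the exact constraint, even for convex costs, state constraints and randomized controls (Theorem \ref{thm:4.2}).

Some cases are not covered. We do not treat bounds for which $\alpha/\ell$ is unbounded without tending to infinity. The baseline in Theorem \ref{thm:4.2} depends on time. For the cost $|u|^p$ with $1<p<2$, we prove only that the minimum is not attained on noise filtrations, and we do not know whether constraints on the state alone can produce a gap in value there. None of our examples concerns the quadratic baseline of the classical Schr\"odinger problem.

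\end{document}
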